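\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator*{\Min}{minimize}

\title{Parallel rounds versus memory in splitting schemes\\ with a subspace constraint}
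\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-Douglas-Rachford splitting (FDRS) algorithm minimizes a separable sum of $n$ convex functions, plus a smooth term, over a subspace $V$. It evaluates all $n$ proximal operators in one parallel round and carries $n$ vectors between iterations. When $V$ is the diagonal, it is known that a second round saves one vector and that further rounds save nothing more.

We ask how much memory additional rounds can save for a general $V$, among nonexpansive schemes that call each proximal operator once. For almost every $V$ of dimension $n/2$, one round saves nothing, two rounds save $\Theta(\sqrt n)$ vectors, and three rounds save $\Theta(n)$. There is no further jump: for every $V$, three rounds achieve at least $1/81$ of the saving possible with any number of rounds. They achieve all of it if $V$ or $V^\perp$ has $40$ disjoint coordinate bases. The three-round schemes come from the solution of the Kadison--Singer problem, accept the smooth term, and converge at the same rates as FDRS. Finally, for a random $V$ of dimension $n/2$, no number of rounds brings the memory below $(1/2+\varepsilon)n$, although $n/2$ vectors suffice for other subspaces with the same matroid. Thus the least memory of such schemes is not a combinatorial invariant of $V$.
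\end{abstract}

\section{Introduction}

Splitting schemes solve a structured convex problem by accessing its terms separately. Besides the number of iterations, two costs matter on large problems: the number of variables kept between iterations, and the number of steps within an iteration that must wait for one another. This paper is about the exchange between these two costs.

Let $\cH$ be a real Hilbert space and let $V\subseteq\R^n$ be a subspace, which we identify with $V\otimes\cH\subseteq\cH^n$. We study the problem
\begin{equation}\label{eq:prob}
\Min_{x\in V}\; f(x)+g(x),\qquad f(x):=\sum_{i=1}^n f_i(x_i),
\end{equation}
where the $f_i$ are convex and $g$ is convex and smooth. The forward-Douglas-Rachford splitting (FDRS) algorithm of Brice\~no-Arias~\cite{BA} solves~\eqref{eq:prob} with one gradient and one \emph{round} of $n$ simultaneous proximal steps per iteration, and it stores $n$ vectors of $\cH$. It contains Spingarn's method~\cite{Spingarn} ($g=0$) and generalized forward-backward splitting~\cite{RFP} ($V$ the diagonal). Davis~\cite{Davis} determined its convergence rates and pointed to its small memory as an advantage over primal-dual methods.

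For the diagonal subspace, memory is well understood. Ryu~\cite{Ryu} for $n=3$, and Malitsky and Tam~\cite{MT} for all $n$, proved that $n-1$ vectors are necessary and sufficient when each proximal operator is called once. Gradient steps were added in~\cite{MBG}, the averaged schemes with $n-1$ vectors were characterized in~\cite{ACGN}, and~\cite{BB} designs such schemes by semidefinite programming. Campoy's method~\cite{Campoy} reaches $n-1$ in two rounds, so on the diagonal a third round is useless. The primal-dual method of~\cite{ABT} (see also~\cite{XZ}) admits linear operators, but treats them as black boxes, and its saving is again a single vector.

FDRS, however, works with an arbitrary known subspace, and this suggests a question that we have not seen posed:
\begin{quote}
\emph{For a given $V$, how many of the $n$ vectors stored by FDRS can be dropped if its one round of proximal steps is spread over $q$ rounds?}
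\end{quote}

\subsection*{Application: box-constrained quadratic programming}
Take $\cH=\R$, let $g$ be a convex quadratic, let each $f_i$ be the indicator of an interval, and let $V$ be defined by $m$ linear equations in general position. FDRS stores $n$ numbers, namely $n-m$ primal coordinates and $m$ multipliers. The support vector machine in~\cite{Davis} has $m=1$, and there two rounds reduce the memory to $n-m$. For $\sqrt{2n}\le m\le n/40$ and almost all equations, our results show that a scheme for~\eqref{eq:prob} needs exactly three rounds to reach the optimal memory $n-m$.

\subsection{Goals, challenges, and approaches}

We consider the schemes that share three features with FDRS: fixed coefficients, one call of each proximal operator, and a nonexpansive iteration map. Write $n-s_q(V)$ for the least memory of such a scheme with $q$ rounds, and $n-s_\infty(V)$ for the least memory with no limit on rounds (Definition~\ref{def:scheme}).

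On the diagonal, the saved space is a line, and the conditions on it are scalar. When many vectors are saved, these conditions become matrix equations and matrix inequalities. The equations make two rounds weak, while the inequalities restrict even fully sequential schemes. Our results and methods are the following.
\begin{enumerate}
\item[(i)] We reduce the computation of $s_q(V)$ to a problem about triangular matrices (Theorem~\ref{thm:char}). Each feasible matrix gives an algorithm with the ergodic and nonergodic rates of FDRS (Theorem~\ref{thm:alg}).
\item[(ii)] We show that $s_1(V)=0$ and give a formula for $s_2(V)$. For almost every $V$ of dimension $r$, the saving $s_2(V)$ has order $\min\{r,n-r,\sqrt n\}$ (Theorem~\ref{thm:two}).
\item[(iii)] We show that \emph{three rounds are optimal} whenever $V$ or $V^\perp$ has $40$ disjoint bases (Theorem~\ref{thm:dense}). The rounds are chosen by the theorem of Marcus, Spielman, and Srivastava~\cite{MSS}.
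\item[(iv)] We show that $s_3(V)\ge s_\infty(V)/81$ for \emph{every} $V$ (Theorem~\ref{thm:three}). The proof rescales $V$ until it is nearly a direct sum of simple pieces.
\item[(v)] We show that a random $V$ of dimension $n/2$ has $s_\infty(V)\le(1/2-\varepsilon)n$ (Theorem~\ref{thm:gap}). As a consequence, no formula that depends only on the matroid of $V$ can give $s_\infty(V)$. The proof excludes all $n!$ orders of evaluation by concentration of measure.
\end{enumerate}
In particular, a random subspace of dimension $n/2$ satisfies, with probability tending to one,
\[
s_1=0,\qquad \lfloor\sqrt n\rfloor\le s_2<\sqrt{2n},\qquad \Big\lfloor\frac n{78}\Big\rfloor\le s_3<\frac n3+\sqrt{2n},\qquad s_\infty\le\Big(\frac12-\varepsilon\Big)n .
\]
As in~\cite{Ryu,MT}, memory means the variables passed from one iteration to the next. Temporary variables and the coefficient matrices, which may be dense, are not counted.

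\subsection{Notation and facts}

Real matrices act on $\cH^n$ blockwise. We put $r:=\dim V$, and we write $P$ and $P^\perp$ for the projections onto $V$ and $V^\perp$. A \emph{scaling} is a diagonal matrix $D$ with positive diagonal; note that $(DV)^\perp=D^{-1}V^\perp$. For $J\subseteq[n]:=\{1,\dots,n\}$, let $\R^J$ be the coordinate subspace and set
\[
V|J:=\{x_J\mid x\in V\},\qquad V/J:=\{x_{J^c}\mid x\in V,\ x_J=0\}.
\]
Then $(V/J)^\perp=V^\perp|J^c$. If $V=\range A$ with $A\in\R^{n\times r}$, a \emph{basis} of $V$ will mean a set of $r$ indices whose rows in $A$ are independent. These sets form the matroid of $V$. The subspace is in \emph{general position} if every $r$-set is a basis. It is \emph{connected} if $V\ne V|J\oplus V|J^c$ whenever $\emptyset\neq J\neq[n]$. For $0<r<n$, almost every $V$ is in general position, and hence connected. Matrix norms are operator norms unless marked $\|\cdot\|_F$.

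We use the following published results.

\begin{proposition}\label{prop:facts}\hfill
\begin{enumerate}
\item\label{f:km} \emph{Averaged iterations \cite{BC}, \cite[Theorem 1]{DY}:} If $T$ is averaged and has a fixed point, then $z^{k+1}=Tz^k$ converges weakly to a fixed point, and $\|z^{k+1}-z^k\|^2=o(1/(k+1))$.
\item\label{f:mss} \emph{Kadison--Singer \cite[Theorem 1.4]{MSS}:} Let $v_1,\dots,v_n$ be independent, finitely supported random vectors with $\sum_i\mathbf E\,v_iv_i^T=I$ and $\mathbf E\|v_i\|^2\le\delta$. Then $\|\sum_iv_iv_i^T\|\le(1+\sqrt\delta)^2$ with positive probability.
\item\label{f:ed} \emph{Base packing \cite{Edmonds}, in dual form:} $V^\perp$ has $p$ disjoint bases if, and only if, $|J|-\dim V|J\le|J|/p$ for all $J\subseteq[n]$.
\item\label{f:gauss} \emph{Gaussian estimates \cite{Ledoux,DS}:} If $\varphi$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\varphi\le\ell^2$ and $\mathbf P(\varphi\le\mathbf E\varphi-a)\le e^{-a^2/(2\ell^2)}$ for $a>0$. For $p\ge j$, the singular values of a standard Gaussian $p\times j$ matrix lie within $2\sqrt j$ of $\sqrt p$ with probability at least $1-2e^{-j/2}$.
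\item\label{f:so} \emph{Concentration on $SO(t)$ \cite{GM,Ledoux}:} If $\varphi:SO(t)\to\R$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then it differs from its median by at least $a$ with Haar probability at most $2e^{-c_0ta^2/\ell^2}$. The constant $c_0>0$ is universal.
\end{enumerate}
\end{proposition}

\subsection{Assumptions}

\begin{assump}[Convexity]
Each $f_i:\cH\to(-\infty,\infty]$ is closed, proper, and convex.
\end{assump}

\begin{assump}[Smoothness along $V$]
The function $g$ is convex and differentiable, and $h:=g\circ P$ has a $(1/\beta_V)$-Lipschitz gradient.
\end{assump}

The constant $\beta_V$ is taken from~\cite{Davis}. We call~\eqref{eq:prob} \emph{solvable} if $u+\nabla h(x)\in V^\perp$ for some $x\in V$ and $u\in\partial f(x)$. Such an $x$ is a minimizer.

\subsection{The class of splitting schemes}

We define the class for $g=0$. Every scheme for~\eqref{eq:prob} must handle this case, so our lower bounds on memory also apply to schemes with a gradient step. Our two- and three-round constructions will accept a general $g$.

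A matrix $L\in\R^{n\times n}$ has \emph{$q$ rounds} if $[n]$ has an ordered partition $S_1,\dots,S_q$, with empty parts allowed, such that $L_{ii}>0$ and, for $j\ne i$, $L_{ij}=0$ unless $j$ belongs to an earlier part than $i$. The inclusion $v-Lx\in\partial f(x)$ then has the unique solution
\[
x_i=\prox_{f_i/L_{ii}}\Big(\frac1{L_{ii}}\Big(v_i-\sum_{j\ne i}L_{ij}x_j\Big)\Big),
\]
and all $x_i$ in one round can be computed in parallel.

\begin{definition}[Schemes and savings]\label{def:scheme}
A \emph{$q$-round scheme for $V$ with memory $d$} consists of a $q$-round matrix $L$ and real matrices $M_1,M_2,M_3$ such that, for every $\cH$ and every $f$, the map
\begin{equation}\label{eq:scheme}
T:\cH^d\to\cH^d,\qquad Tz:=M_2z+M_3x\quad\text{where}\quad M_1z-Lx\in\partial f(x),
\end{equation}
is nonexpansive, and has a fixed point exactly when~\eqref{eq:prob} with $g=0$ is solvable. We let $s_q(V)$ be the largest value of $n-d$, and we put $s_\infty(V):=s_n(V)$.
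\end{definition}

Formula~\eqref{eq:scheme} describes every map built from fixed linear combinations and one proximal step for each $f_i$. Nonexpansiveness in a norm $\|Mz\|$ with $M$ invertible reduces to the stated form by a change of variables. FDRS has $q=1$ and $d=n$, so $s_q(V)\ge0$.

\section{Admissible matrices}

In this section, we show that the memory of a scheme is governed by $L$ alone.

\begin{definition}[Admissibility]
A $q$-round matrix $L$ is \emph{admissible} for $V$ if $L+L^T\succeq0$ and its kernel $W:=\ker(L+L^T)$ satisfies $W\subseteq V$ and $LW\subseteq V^\perp$. We write $\kappa(L):=\dim W$.
\end{definition}

\subsection{Necessary conditions}

Fix a scheme. A \emph{signal} is a pair $(z,x)\in\R^d\times\R^n$, together with $u:=M_1z-Lx$ and $z^+:=M_2z+M_3x$. It is \emph{fixed} if $z^+=z$. The test functions in the next lemma are those used for the diagonal in~\cite{Ryu,MT,ACGN}.

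\begin{lemma}[Fixed signals]\label{lem:fixed}
The pairs $(x,u)$ that occur in fixed signals are exactly the elements of $V\times V^\perp$.
\end{lemma}
\begin{proof}
Let $\cH=\R$. If $(z,x)$ is fixed, then $Tz=z$ both when $f$ is the indicator of $\{x\}$ and when $f=\ip{u,\cdot}$. Both problems are therefore solvable, which means $x\in V$ and $u\in V^\perp$.

Conversely, given $(x^*,u^*)\in V\times V^\perp$, take $f=\frac12\|\cdot-x^*\|^2+\ip{u^*,\cdot}$. This problem is solvable, so some fixed signal has $u-u^*=x-x^*$. This vector lies in $V\cap V^\perp$, so it is zero.
\end{proof}

\begin{corollary}[Counting bounds]\label{cor:count}
For every $V$, we have $s_1(V)=0$ and
\begin{equation}\label{eq:count}
s_\infty(V)\le\dim V|J+\dim V^\perp|J^c\qquad\text{for all }J\subseteq[n].
\end{equation}
In particular, $s_\infty(V)\le\min\{r,n-r\}$.
\end{corollary}
\begin{proof}
We have $\dim\ker M_3\ge n-d$. For $x\in\ker M_3$, the signal $(0,x)$ is fixed, so $x\in V$ and $Lx\in V^\perp$. If $L$ is diagonal, then $\ip{x,Lx}=0$ forces $x=0$. In general, the map $x\mapsto(x_J,(Lx)_{J^c})$ is triangular with nonzero diagonal, so it embeds $\ker M_3$ in $V|J\times V^\perp|J^c$.
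\end{proof}

The right side of~\eqref{eq:count} is familiar from the hybrid analysis of electrical networks~\cite{KK}. We use it only as a tool, and Section~\ref{sec:gap} shows that it is not attained in general. The next theorem brings in nonexpansiveness. Its proof stacks signals in orthogonal coordinates, as in proofs of the lossless S-procedure~\cite{MeT}.

\begin{theorem}[Characterization]\label{thm:char}
If $V$ is connected, then
\[
s_q(V)=\max\{\kappa(L)\mid L\text{ has $q$ rounds and is admissible for }V\}.
\]
The inequality ``$\ge$'' holds for every $V$.
\end{theorem}
\begin{proof}
The inequality ``$\ge$'' follows from Theorem~\ref{thm:alg} below. For the reverse inequality, fix a scheme. We claim that every signal satisfies
\begin{equation}\label{eq:claim}
\ip{x,u}\ge0\quad\Longrightarrow\quad\|z^+\|\le\|z\|.
\end{equation}

A vector $c$ is orthogonal to all the products $(w_iv_i)_{i\in[n]}$ with $(w,v)\in V\times V^\perp$ exactly when $\diag(c)V\subseteq V$. In that case the spectral projections of $\diag(c)$ preserve $V$, so $c$ is constant by connectedness. Hence the products span the vectors with zero sum. By Lemma~\ref{lem:fixed}, there are fixed signals $(z^1,x^1),\dots,(z^m,x^m)$ such that
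\[
x_iu_i+\sum_{l=1}^mx^l_iu^l_i=\frac{\ip{x,u}}n\ge0\qquad\text{for all }i.
\]
Use the given signal and these $m$ signals as the coordinates of vectors $\mathbf z,\mathbf x,\mathbf u,\mathbf z^+$ over $\cH=\R^{m+1}$. Then $\ip{\mathbf x_i,\mathbf u_i}\ge0$, so $f_i:=\max\{0,\ip{\mathbf u_i,\cdot}\}$ satisfies $0\in\partial f_i(0)$ and $\mathbf u_i\in\partial f_i(\mathbf x_i)$. Thus $T0=0$ and $T\mathbf z=\mathbf z^+$, and therefore $\|\mathbf z^+\|^2\le\|\mathbf z\|^2$. The fixed signals contribute equally to both sides, which proves~\eqref{eq:claim}.

Now suppose that $\ip{x,Lx}\le0$. By~\eqref{eq:claim}, the signal $(0,x)$ is fixed. So $x\in V$, $Lx\in V^\perp$, and $\ip{x,Lx}=0$. This shows that $L$ is admissible. Finally, $\ip{x,Lx}=0$ on $\ker M_3$, so $\ker M_3\subseteq W$ and $\kappa(L)\ge n-d$.
\end{proof}

\subsection{The reduced algorithm and its convergence rates}

Let $L$ be admissible and put $\Theta:=P^\perp-PL$. Then $\ker\Theta=\{x\in V\mid Lx\in V^\perp\}=W$, so $\range\Theta$ has dimension $n-\kappa(L)$. It will be the state space. Discarding a kernel in this way is the idea behind degenerate preconditioning~\cite{BCLN}.

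To include the gradient, we ask that the first round see all of $W$:
\begin{equation}\label{eq:visible}
w\in W\text{ and }w_{S_1}=0\quad\Longrightarrow\quad w=0.
\end{equation}
Let $V_1:=V\cap\R^{S_1}$. If $w\in W$, $v\in V_1$, and $(w+v)_{S_1}=0$, then $0=\ip{v,Lw}=-\sum_{i\in S_1}L_{ii}w_i^2$. So $w=v=0$ by~\eqref{eq:visible}. Hence there is a (not necessarily orthogonal) projection $F$ onto $W+V_1$ such that $Fx$ depends only on $x_{S_1}$.

Next, a vector $v$ orthogonal to $LV_1+\R^{S_1^c}+V^\perp$ lies in $V_1$ and satisfies $\ip{v,Lv}=0$, so $v=0$. Hence there are matrices $K,E,\Pi$ with
\begin{equation}\label{eq:split}
I=LK+E+\Pi,\qquad\range K\subseteq V_1,\quad\range E\subseteq\R^{S_1^c},\quad\range\Pi\subseteq V^\perp.
\end{equation}
When $g=0$, we do not need~\eqref{eq:visible} or~\eqref{eq:split}, and we take $F=P$ and $K=E=\Pi=0$.

\begin{algo}[Reduced FDRS]\label{alg}
Choose $z^0\in\range\Theta$ and $\gamma,\theta>0$. Given $z=z^k$, compute $x,y,p,u$ from
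\begin{equation}\label{eq:alg}
y=Pz+F(x-Pz),\qquad p=\gamma\nabla h(y),\qquad u=P^\perp z-L(x-Pz)-Ep\in\gamma\partial f(x),
\end{equation}
and set $z^{k+1}=z-\theta\rho(z)$, where $\rho(z):=P^\perp x+P(u+p)$.
\end{algo}

The step is explicit. The first round does not involve $p$, the point $y$ is known after that round, and the remaining rounds follow. With $L=E=I$, $F=0$, and $S_1=\emptyset$, it is FDRS in the reflected variable $(P-P^\perp)z$.

Because $I-F$ vanishes on $\ker\Theta$, we can write $I-F=R\Theta$. Let $b:=\|K+\Pi-R^T\|$, and choose $c>0$ such that $\ip{\delta,L\delta}\ge c\|\Theta\delta\|^2$ for all $\delta$.

\begin{theorem}[Convergence of reduced FDRS]\label{thm:alg}
Let $L$ be admissible and let $0<\theta<c$. Suppose either that $g=0$, or that~\eqref{eq:visible} holds and $\gamma b^2\le c\beta_V$. Then $I-\theta\rho$ is an averaged self-map of $\range\Theta$, and it has a fixed point if, and only if, \eqref{eq:prob} is solvable.

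In that case, let $x^*$ be a minimizer and put $e(x,y):=f(x)+g(y)-f(x^*)-g(x^*)$. Then $y^k\in V$, and:
\begin{enumerate}
\item \emph{Nonergodic rates:} $\|x^k-y^k\|$ and $|e(x^k,y^k)|$ are $o(1/\sqrt{k+1})$.
\item \emph{Ergodic rates:} the means $\bar x^k,\bar y^k$ of the first $k+1$ iterates satisfy $\|\bar x^k-\bar y^k\|+|e(\bar x^k,\bar y^k)|=O(1/(k+1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\in\cH^n$ be arbitrary and put $\delta:=x-Pz-Kp$. By~\eqref{eq:split} and~\eqref{eq:alg},
\[
x=(Pz+Kp)+\delta,\qquad u+p=(P^\perp z+\Pi p)-L\delta.
\]
The terms in parentheses lie in $V$ and $V^\perp$, respectively. Hence $\rho=\Theta\delta$ and $x-y=(I-F)\delta=R\rho$. Expanding $\ip{x,u+p}-\ip{x-y,p}$ gives
\[
\ip{x,u}+\ip{y,p}=\ip{z,\rho}-\ip{\delta,L\delta}+\ip{(K+\Pi-R^T)p,\rho}.
\]
Only linear relations were used, so this identity also holds for the differences $\Delta z,\Delta x,\dots$ between two evaluations. We have $\ip{\Delta x,\Delta u}\ge0$, and $\|\Delta p\|^2\le(\gamma/\beta_V)\ip{\Delta y,\Delta p}$ by the Baillon--Haddad theorem~\cite{BC}. Since $b\|\Delta p\|\|\Delta\rho\|\le\frac c2\|\Delta\rho\|^2+\frac{b^2}{2c}\|\Delta p\|^2$, we obtain
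\begin{equation}\label{eq:fund}
0\le\ip{\Delta x,\Delta u}+\ip{\Delta y,\Delta p}\le2\ip{\Delta z,\Delta\rho}-c\|\Delta\rho\|^2 .
\end{equation}
Thus $I-\theta\rho$ is $(\theta/c)$-averaged.

If $\rho(z)=0$, then $x=y\in V$ and $u+p\in V^\perp$, so~\eqref{eq:prob} is solvable. Conversely, suppose that $x\in V$, $u\in\gamma\partial f(x)$, $p=\gamma\nabla h(x)$, and $u+p\in V^\perp$. Then $z:=x-Kp+u+p-\Pi p$ satisfies~\eqref{eq:alg} with $y=x$, so $\rho(z)=0$. By~\eqref{eq:fund}, $\rho$ is constant in directions orthogonal to $\range\Theta$. The projection of $z$ onto $\range\Theta$ is therefore a fixed point.

The rates now follow as in~\cite{Davis,DY}. Let $z^*$ be a fixed point, with associated $x^*,u^*,p^*$, and let $m_k$ be the middle expression in~\eqref{eq:fund} for the pair $z^k,z^*$. The subgradient inequality and $u^*+p^*\in V^\perp$ give
\[
\ip{u^*,x^k-y^k}\le\gamma e(x^k,y^k)\le\ip{u^*,x^k-y^k}+m_k,
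\]
and the left inequality also holds for $\bar x^k,\bar y^k$. By~\eqref{eq:fund}, $m_k\le2\|z^0-z^*\|\|\rho(z^k)\|$. So Part~\ref{f:km} of Proposition~\ref{prop:facts} gives the nonergodic rates. By~\eqref{eq:fund} again, $\theta m_k\le\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2$, and we have $\theta(x^k-y^k)=R(z^k-z^{k+1})$. Both expressions telescope, and Jensen's inequality gives the ergodic rates.
\end{proof}

\subsection{A fundamental construction}

All of our schemes come from one lemma. Given a partition $S_1,S_2,S_3$ of $[n]$, we write $w_1,w_2,w_3$ for the corresponding blocks of a vector, and similarly for the rows of a matrix. Define
\[
Z(V):=\{(w,u)\in V\times V^\perp\mid u_1=w_1,\ u_3=-w_3\},\qquad\omega(w,u):=4\|w_3\|^2-\|w_2+u_2\|^2.
\]

\begin{lemma}[Three-round construction]\label{lem:construct}
Suppose that, for some partition and some scaling $D$, the form $\omega$ is positive definite on a $\kappa$-dimensional subspace of $Z(DV)$. Then $V$ has an admissible matrix $L$ with rounds $S_1,S_2,S_3$ that satisfies $\kappa(L)=\kappa$ and~\eqref{eq:visible}.
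\end{lemma}
\begin{proof}
If $L$ works for $DV$, then $DLD$ works for $V$, so assume $D=I$. Write the subspace as $\{(A\xi,B\xi)\mid\xi\in\R^\kappa\}$. Then $B_1=A_1$, $B_3=-A_3$, and $A^TB=0$. From $\ip{w,u}=0$, we also get $\omega(w,u)=4\|w_1\|^2-\|w_2-u_2\|^2$. Hence $A_1$ and $A_3$ are injective, and $M:=((A_2+B_2)A_3^\dagger)^T$ has norm less than $2$.

For $x\in\R^n$, put $\xi:=A_1^\dagger x_1$ and $e:=x-A\xi$, and define
\[
Lx:=B\xi+(e_1,\ e_2,\ e_3-Me_2).
\]
This matrix is block lower triangular with identity diagonal blocks. Because $A_1^Te_1=0$ and $A_3^TM=(A_2+B_2)^T$,
\begin{align*}
\ip{x,Lx}&=\ip{e,(A+B)\xi}-\ip{A_3\xi,Me_2}+\|e\|^2-\ip{e_3,Me_2}\\
&=\|e\|^2-\ip{e_3,Me_2}\ \ge\ (1-\|M\|/2)\|e\|^2.
\end{align*}
So $L+L^T\succeq0$ with kernel $W=\range A\subseteq V$, and $LW=\range B\subseteq V^\perp$. Injectivity of $A_1$ gives~\eqref{eq:visible}.
\end{proof}

\section{Two rounds}

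In this section, we compute the saving of two rounds and show that it is usually small.

\begin{theorem}[Two rounds]\label{thm:two}
If $V$ is connected, then
\begin{equation}\label{eq:two}
s_2(V)=\max_D\ \dim\{w\in V\mid Dw\in V^\perp\},
\end{equation}
where $D$ ranges over the nonsingular diagonal matrices. For $0<r<n$ and almost every $V$ of dimension $r$,
\[
\min\{r,\ n-r,\ \lfloor\sqrt n\rfloor\}\le s_2(V)<\sqrt{2n}.
\]
\end{theorem}
\begin{proof}
Let $L$ be admissible with two rounds and diagonal blocks $D_1,D_2$. For $w\in W$, we have $Lw=-L^Tw$. Reading the first block from $Lw$ and the second from $-L^Tw$ gives $Lw=\diag(D_1,-D_2)w$. This proves ``$\le$'' in~\eqref{eq:two}.

Conversely, given $D$, let $S_1$ and $S_3$ index its positive and negative entries, and let $S_2=\emptyset$. If $w\in V$ and $Dw\in V^\perp$, then $(|D|^{1/2}w,|D|^{-1/2}Dw)\in Z(|D|^{1/2}V)$. When $S_2=\emptyset$, the form $\omega=4\|w_3\|^2=4\|w_1\|^2$ is positive definite on all of $Z$. So Lemma~\ref{lem:construct} proves ``$\ge$''.

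\emph{Upper bound.} If $V=\range A$, the dimension in~\eqref{eq:two} is the corank of $A^TDA$. Normalize $|D_{11}|=1$. The map $(A,D)\mapsto A^TDA$ is a submersion into the symmetric matrices, because $DA$ is injective. The symmetric matrices of corank $\kappa$ form a manifold of codimension $\binom{\kappa+1}2$. Its preimage has dimension $nr+n-1-\binom{\kappa+1}2$, so it projects to a null set of matrices $A$ if $\binom{\kappa+1}2\ge n$. Thus $s_2(V)<\sqrt{2n}$ almost everywhere.

\emph{Lower bound.} Formula~\eqref{eq:two} is symmetric in $V$ and $V^\perp$, so assume $r\le n/2$. Let $\kappa:=\min\{r,\lfloor\sqrt n\rfloor\}$. Almost every $V$ is the range of a matrix
\[
A=\begin{bmatrix}B&C\\0&I_{r-\kappa}\end{bmatrix}
\]
such that the outer squares of any $\binom{\kappa+1}2$ rows of $B$ span the symmetric $\kappa\times\kappa$ matrices. Now $B$ has $n-r+\kappa>\binom{\kappa+1}2$ rows. Therefore the map $\Delta\mapsto B^T\Delta B$ on diagonal matrices is onto, and its kernel contains a nonsingular $\Delta_0$. For $D=\diag(\Delta,\eta^{-1}I)$, the Schur complement of the lower right block of $A^TDA$ is
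\[
B^T\Delta B-\eta\,B^T\Delta C(I+\eta\,C^T\Delta C)^{-1}C^T\Delta B.
\]
By the implicit function theorem, for small $\eta>0$ it vanishes at some $\Delta$ near $\Delta_0$. Then $A^TDA$ has corank $\kappa$.
\end{proof}

\begin{corollary}[The gain from a third round]\label{cor:third}
If $V$ is connected, then $s_3(V)\le n/3+s_2(V)$.
\end{corollary}
\begin{proof}
Let $L$ be admissible with diagonal blocks $D_1,D_2,D_3$. For $w\in W$, the vector $u=Lw=-L^Tw$ has $u_1=D_1w_1$ and $u_3=-D_3w_3$. By~\eqref{eq:two}, the spaces $W_\pm:=\{w\in W\mid u_2=\pm D_2w_2\}$ have dimension at most $s_2(V)$. They have codimension at most $|S_2|$ in $W$. Moreover, $W_+$ contains every $w\in W$ with $w_1=0$, and $W_-$ contains every $w\in W$ with $w_3=0$. Hence $\kappa(L)\le s_2(V)+\min_l|S_l|$.
\end{proof}

\section{Three rounds}

In this section, we show that three rounds are nearly as good as any number. Their advantage over two rounds is that the middle round can absorb small changes in $V$. Every scheme below comes from Lemma~\ref{lem:construct}, so it accepts a smooth term with no extra memory.

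\subsection{Stable savings}

The space $Z(V)$ is the kernel of the map
\begin{equation}\label{eq:map}
V\times V^\perp\to\R^{S_1\cup S_3},\qquad(w,u)\mapsto(u_1-w_1,\ u_3+w_3).
\end{equation}
Let $\sigma(V)$ be the largest $\kappa$ for which the hypothesis of Lemma~\ref{lem:construct} holds with the additional requirement that the map~\eqref{eq:map} for $DV$ is onto. The choice $S_2=[n]$ shows that $\sigma(V)\ge0$, and the lemma gives $\sigma(V)\le s_3(V)$.

\begin{lemma}[Properties of $\sigma$]\label{lem:sigma}
We have $\sigma(V)=\sigma(V^\perp)=\sigma(DV)$ for every scaling $D$. All subspaces $V'$ sufficiently close to $V$ satisfy $\sigma(V')\ge\sigma(V)$. Finally,
\begin{equation}\label{eq:super}
\sigma(V)\ge\sigma(V|J)+\sigma(V/J)\qquad\text{for all }J\subseteq[n].
\end{equation}
\end{lemma}
\begin{proof}
For duality, exchange $w$ and $u$. Invariance under scaling is built into the definition. A surjective linear map stays surjective under small perturbations and its kernel moves continuously, which proves the second claim.

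By joining partitions and scalings, we see that $\sigma(V|J\oplus V/J)\ge\sigma(V|J)+\sigma(V/J)$. Let $D_\eta$ be the scaling equal to $1$ on $J$ and $\eta$ on $J^c$. Then $D_\eta V\to V|J\oplus V/J$ as $\eta\to0$, so the first two claims give~\eqref{eq:super}.
\end{proof}

\subsection{Subspaces with many disjoint bases}

The next lemma can be viewed as a version of Ryu's three-operator scheme~\cite{Ryu} with matrix weights.

\begin{lemma}[Balanced partitions]\label{lem:balanced}
Let $V=\range A$ with $A^TA=I_r$, and put $G_l:=A_l^TA_l$. Suppose that
\begin{equation}\label{eq:balanced}
2\sum_{l=1}^3\ip{e_l,G_le_l}<\sum_{l=1}^3\|e_l\|^2
\end{equation}
for every nonzero triple $e_1,e_2,e_3\in\R^r$ with $e_1+e_2+e_3=0$. Then $\sigma(V)\ge r$.
\end{lemma}
\begin{proof}
Substitute $(e_1,e_2,e_3)=(\xi-\zeta,-\xi,\zeta)$ and use $G_1+G_2+G_3=I$. Then~\eqref{eq:balanced} becomes
\[
\ip{\xi,G_3\xi}-\ip{\zeta,(G_2+G_3-G_1)\xi}+\ip{\zeta,G_2\zeta}>0\qquad\text{for }(\xi,\zeta)\ne0.
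\]
In particular, $G_2\succ0$. Given $\xi\neq0$, define $\zeta$ by $2G_2\zeta=(G_2+G_3-G_1)\xi$. The inequality then reads $\|A_3\xi\|^2>\|A_2\zeta\|^2$. Put
\[
w:=A\xi,\qquad u:=(A_1\xi,\ A_2(2\zeta-\xi),\ -A_3\xi).
\]
Then $A^Tu=0$, so $(w,u)\in Z(V)$, and $\omega(w,u)=4\|A_3\xi\|^2-4\|A_2\zeta\|^2>0$. Finally, $G_2\succ0$ means $V/S_2=\{0\}$. So $V^\perp|(S_1\cup S_3)$ is the whole space, and~\eqref{eq:map} is onto.
\end{proof}

A line spanned by a vector with at least three nonzero entries can be scaled and partitioned so that $G_l=1/3$. Therefore,
\begin{equation}\label{eq:line}
\text{such a line and its orthogonal complement have }\sigma\ge1.
\end{equation}

\begin{theorem}[Exact optimality of three rounds]\label{thm:dense}
If $V$ or $V^\perp$ has $40$ disjoint bases, then
\[
\sigma(V)=s_3(V)=s_\infty(V)=\min\{r,n-r\}.
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:count} and duality of $\sigma$, it suffices to prove $\sigma(V)\ge r$ when $r\ge1$ and $V$ has disjoint bases $B_1,\dots,B_{40}$. Let $V=\range A$, with rows $a_i^T$.

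We first make all rows short, using the scaling argument of Barthe and Forster~\cite{Barthe,Forster}. Consider
\[
\Psi(y):=\log\det\Big(\sum_ie^{y_i}a_ia_i^T\Big)-\frac1{40}\sum_{j=1}^{40}\sum_{i\in B_j}y_i,\qquad y\in\R^n.
\]
For each $j$, the first term is at least $\sum_{i\in B_j}y_i+\log(\det A_{B_j})^2$. Averaging over $j$ shows that $\Psi$ is bounded below, so it has points with arbitrarily small gradient. The $i$th partial derivative of the first term is the $i$th diagonal entry of the projection onto $\diag(e^{y_i/2})V$. Since $(1+\sqrt{1/20})^2<3/2$, we can fix $\delta>1/20$ with $(1+\sqrt\delta)^2<3/2$. After scaling $V$ and changing $A$, we may therefore assume that $A^TA=I$ and $2\|a_i\|^2\le\delta$ for all $i$.

Let $t_1,t_2,t_3\in\R^2$ be unit vectors with zero sum, so that $\sum_lt_lt_l^T=\frac32I$. Give each index an independent uniform label $l(i)\in\{1,2,3\}$. Regard $v_i:=\sqrt2\,a_it_{l(i)}^T$ as a vector in the Euclidean space $\R^{r\times2}$. Then $\|v_i\|_F^2\le\delta$, and $\sum_i\mathbf E\ip{v_i,\Xi}^2=\|\Xi\|_F^2$ for all $\Xi\in\R^{r\times2}$. By Part~\ref{f:mss} of Proposition~\ref{prop:facts}, some labeling defines a partition with
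\[
2\sum_l\ip{\Xi t_l,G_l\Xi t_l}=\sum_i\ip{v_i,\Xi}^2<\tfrac32\|\Xi\|_F^2=\sum_l\|\Xi t_l\|^2\qquad\text{for all }\Xi\ne0.
\]
Every triple with zero sum has the form $(\Xi t_l)_l$, so Lemma~\ref{lem:balanced} applies.
\end{proof}

\begin{remark}
Suppose that $V$ is in general position. The theorem applies when $\min\{r,n-r\}\le n/40$. If instead $n=2r$, let $\kappa=\lfloor r/39\rfloor$ and $|J|=r-\kappa$. Then $V/J$ is a $\kappa$-dimensional subspace in general position on $r+\kappa\ge40\kappa$ coordinates. So~\eqref{eq:super} gives $s_3(V)\ge\lfloor n/78\rfloor$.
\end{remark}

\begin{remark}
The coefficient $1/3$ in Corollary~\ref{cor:third} is sharp. When $3$ divides $n$, Lemma~\ref{lem:sigma} and~\eqref{eq:line} give $s_3\ge n/3$ on a neighborhood of a direct sum of $n/3$ copies of the line $\R(1,1,1)$. On almost all of this neighborhood, $s_2<\sqrt{2n}$.
\end{remark}

\subsection{Arbitrary subspaces}

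\begin{theorem}[Near optimality of three rounds]\label{thm:three}
Every subspace $V\subseteq\R^n$ satisfies $s_3(V)\ge s_\infty(V)/81$.
\end{theorem}
\begin{proof}
Let $J$ be a maximal set with $\dim V|J\le80\,\sigma(V|J)$; the empty set has this property. Put $V':=V/J$. For $U\subseteq J^c$, write $\rk U:=\dim V'|U$ and $\nul U:=|U|-\rk U$. Since $\dim V|(J\cup U)=\dim V|J+\rk U$, maximality and~\eqref{eq:super} imply
\begin{equation}\label{eq:max}
\rk U>80\,\sigma(V'|U)\qquad\text{for all nonempty }U\subseteq J^c.
\end{equation}
Consider the rows of a matrix with range $V'$. By~\eqref{eq:max} and~\eqref{eq:line}, no row is zero and no three rows are parallel. Let $U_0$ contain one index from each class of parallel rows, and let $U_1\subseteq U_0$ represent the classes of size two.

\emph{Step 1: $\sigma(V')\ge\nul U_0$.} Call $U$ \emph{sparse} if $\nul U'\le|U'|/40$ for all $U'\subseteq U$. By Part~\ref{f:ed} of Proposition~\ref{prop:facts} and Theorem~\ref{thm:dense}, a sparse set satisfies $\sigma(V'|U)\ge\nul U$. So, by~\eqref{eq:super}, it is enough to show that $U_0$ is sparse.

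If it is not, choose a minimal $U\subseteq U_0$ with $\nul U>|U|/40$. Removing one index leaves a sparse set, so $\sigma(V'|U)\ge\nul U-1$. Also, $U$ contains a minimal dependent set, which has at least three elements, so $\sigma(V'|U)\ge1$ by~\eqref{eq:line}. Together these give $\sigma(V'|U)\ge\frac12\nul U>|U|/80$, contrary to~\eqref{eq:max}.

\emph{Step 2: $s_3(V)\ge\rk U_1$.} Let $S_1\subseteq U_1$ index a maximal independent set of rows. Let $S_3$ index their parallel partners, and let $S_2$ be the rest of $[n]$. After scaling the coordinates in $S_3$, we have $w_3=\Sigma w_1$ on $V'$ for a diagonal matrix of signs $\Sigma$.

For $\xi\in\R^{S_1}$, choose $w\in V$, linearly in $\xi$, with $w_J=0$ and $w_1=\xi$. The vector on $J^c$ that equals $\xi$ on $S_1$, $-\Sigma\xi$ on $S_3$, and zero elsewhere lies in $(V')^\perp=V^\perp|J^c$. Extend it, linearly in $\xi$, to $u\in V^\perp$. Now scale the coordinates in $J$ by $1/\eta$ and those in $S_2\setminus J$ by $\eta$. Because $w$ vanishes on $J$ and $u$ vanishes on $S_2\setminus J$, both $w_2$ and $u_2$ are multiplied by $\eta$. Thus $\omega\ge(4-O(\eta^2))\|\xi\|^2$, and Lemma~\ref{lem:construct} applies for small $\eta$.

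\emph{Step 3: counting.} We have
\[
\dim V^\perp|J^c=\nul J^c=\nul U_0+|U_1|\le2\nul U_0+\rk U_1.
\]
By~\eqref{eq:count}, the choice of $J$, the first two steps, and~\eqref{eq:super},
\[
s_\infty(V)\le80\,\sigma(V|J)+2\sigma(V')+s_3(V)\le80\,\sigma(V)+s_3(V)\le81\,s_3(V).\qedhere
\]
\end{proof}

\section{Arbitrarily many rounds}\label{sec:gap}

In this section, we show that nonexpansiveness itself costs memory. For a subspace of dimension $n/2$ in general position, the bound~\eqref{eq:count} permits a saving of $n/2$. Most such subspaces fall short of this by a constant fraction.

\begin{theorem}[Random subspaces]\label{thm:gap}
There is a universal $\varepsilon>0$ such that, if $n=2r$ and $V$ is a uniformly distributed $r$-dimensional subspace of $\R^n$, then $s_\infty(V)\le(1/2-\varepsilon)n$ with probability tending to one as $r\to\infty$.
\end{theorem}

The idea is that an admissible matrix forces a matrix-valued random walk to stay positive after a change of bases. To describe this event, fix $\ell:=4000$. For an integer $m$, consider tuples $C=(C_1,\dots,C_\ell)$ of $2m\times2m$ matrices, with norm $\|C\|_F^2:=\sum_\tau\|C_\tau\|_F^2$. Let $\cB$ be the set of tuples for which there are injective $G,H\in\R^{2m\times m}$ such that
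\begin{equation}\label{eq:bad}
\ip{H\xi,C_\tau G\xi}\ge0\qquad\text{for all }\xi\in\R^m\text{ and all }\tau.
\end{equation}
The following two lemmas are proved in Appendices~\ref{app:gauss} and~\ref{app:couple}.

\begin{lemma}[Gaussian tuples are far from $\cB$]\label{lem:gauss}
If $\Gamma$ is a tuple of independent standard Gaussian matrices, then $\dist(\Gamma,\cB)\ge m\sqrt\ell/10$ with probability tending to one as $m\to\infty$.
\end{lemma}

\begin{lemma}[Gaussian approximation]\label{lem:couple}
There is a universal integer $N\ge2$ with the following property. Let $t\ge2mN^{\ell+1}$, let $t_\tau:=2mN^\tau$, and let $Q_\tau$ project $\R^t$ onto its first $t_\tau$ coordinates. Let $X$ and $X'$ be the first two groups of $2m$ columns of a Haar matrix in $SO(t)$, and put
\begin{equation}\label{eq:walk}
C_\tau:=\frac t{\sqrt{t_\tau}}\,X^TQ_\tau X',\qquad\tau=1,\dots,\ell.
\end{equation}
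Then $C$ can be coupled with a Gaussian tuple $\Gamma$ so that $\|C-\Gamma\|_F\le m\sqrt\ell/20$ with probability tending to one as $m\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m:=\lfloor r/(2N^{\ell+1})\rfloor$ and $t:=r+2m$, and define $C$ by~\eqref{eq:walk}. By the two lemmas, the median of $\dist(C,\cB)$ is at least $m$ for large $r$. As a function on $SO(t)$, this distance is Lipschitz with constant $t(2\sum_\tau1/t_\tau)^{1/2}\le t/\sqrt m$. Part~\ref{f:so} of Proposition~\ref{prop:facts} gives
\begin{equation}\label{eq:tiny}
\mathbf P(C\in\cB)\le2e^{-c_0m^3/t}\le2e^{-c_1r^2}
\end{equation}
for large $r$, with a universal $c_1>0$.

Fix an order of the coordinates, say $1,\dots,n$, and let $\R^t$ be the span of the first $t$. Almost surely, $V\cap\R^t$ and $V^\perp\cap\R^t$ are orthogonal subspaces of dimension $2m$. Their joint law is invariant under $O(t)$, so we may identify them with $\range X$ and $\range X'$.

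Suppose that some admissible $L$ is lower triangular in this order and has $\kappa(L)\ge r-m$. Then $\dim(W\cap\R^t)\ge r-m-(n-t)=m$. For $w\in W\cap\R^t$, the vector $Lw=-L^Tw$ lies in $V^\perp\cap\R^t$, because $L^T$ is upper triangular. Also, because $L$ is lower triangular and $L+L^T\succeq0$,
\[
\ip{w,Q_\tau Lw}=\ip{Q_\tau w,LQ_\tau w}\ge0.
\]
Choose an injective $H\in\R^{2m\times m}$ with $\range(XH)\subseteq W$, and define $G$ by $LXH=X'G$. Then $G$ is injective because $L$ is invertible, and~\eqref{eq:bad} holds. Thus $C\in\cB$.

Every matrix with rounds is lower triangular in one of the $n!$ orders, and $n!\,e^{-c_1r^2}\to0$. Since $V$ is almost surely connected, Theorem~\ref{thm:char} and~\eqref{eq:tiny} give $s_\infty(V)<r-m$ with probability tending to one. We may take $\varepsilon=N^{-\ell-1}/8$.
\end{proof}

\begin{corollary}[Memory is not determined by the matroid]\label{cor:matroid}
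For all large $r$, there are $r$-dimensional subspaces $V,\widetilde V\subseteq\R^{2r}$, both in general position, with $s_2(\widetilde V)=r$ and $s_\infty(V)\le(1-2\varepsilon)r$.
\end{corollary}
\begin{proof}
Take $V$ from Theorem~\ref{thm:gap}. Almost every $O\in SO(r)$ has all minors nonzero, because each minor is an analytic function that is nonzero at some signed permutation matrix. For such an $O$, the graph $\widetilde V:=\{(\xi,O\xi)\}$ is in general position. Apply~\eqref{eq:two} with $D=\diag(I,-I)$.
\end{proof}

\begin{remark}
The subspace $V$ in Corollary~\ref{cor:matroid} has two disjoint bases. So the conclusion $s_\infty(V)=\min\{r,n-r\}$ of Theorem~\ref{thm:dense} fails if $40$ is replaced by $2$.
\end{remark}

\section{Conclusion}

FDRS has the least memory possible for one round of proximal steps. For almost every subspace, a second round saves fewer than $\sqrt{2n}$ vectors. A third round captures a fixed fraction of the largest possible saving for every subspace, and all of it when there are enough disjoint bases. That largest saving depends on the geometry of the subspace and not only on its matroid.

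Several points remain open. We have not optimized the constants $40$ and $81$, and our $\varepsilon$ is extremely small. We prove that the three rounds exist, but we do not give an efficient method for finding them, and the constants in Theorem~\ref{thm:alg} depend on $V$. Finally, Theorems~\ref{thm:two} and~\ref{thm:gap} concern nonexpansive schemes. Convergent schemes outside this class exist for convex minimization~\cite{NAG}, and we do not know whether they can save more.

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

The matrices $G$ and $H$ in~\eqref{eq:bad} may be badly conditioned, so we first replace them by bounded parameters. Let $C\in\cB$. Multiplying $G$ and $H$ on the right by a common invertible matrix, we may assume that $H^TH=I$ and $G=U\diag(\lambda)$, where $U^TU=I$ and all $\lambda_a>0$. With $M=H^TC_\tau U$, condition~\eqref{eq:bad} says that the matrix $(\lambda_bM_{ab}+\lambda_aM_{ba})_{ab}$ is positive semidefinite. The Cauchy matrix $(1/(\lambda_a+\lambda_b))_{ab}$ is also positive semidefinite. By the Schur product theorem,
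\[
\Phi_\pi(C_\tau):=(\vartheta_{ab}M_{ab}+\vartheta_{ba}M_{ba})_{ab}\succeq0,\qquad\text{where }\vartheta_{ab}:=\frac{\lambda_b}{\lambda_a+\lambda_b},\quad\pi:=(H,U,\vartheta).
\]

From now on, let $\pi$ range over all triples in which $H$ and $U$ have orthonormal columns and $\vartheta\in[0,1]^{m\times m}$ satisfies $\vartheta_{ab}+\vartheta_{ba}=1$. Let $\mathbf S_+$ be the positive semidefinite cone and define, with Frobenius distances,
\[
\varphi_\pi(C):=\Big(\sum_\tau\dist(\Phi_\pi(C_\tau),\mathbf S_+)^2\Big)^{1/2}.
\]
We have shown that every $C\in\cB$ has $\varphi_\pi(C)=0$ for some $\pi$. Since $\|\Phi_\pi(C_\tau)\|_F\le\sqrt2\|C_\tau\|_F$, the function $\varphi_\pi$ is $\sqrt2$-Lipschitz.

Fix $\pi$. Each entry of $\Phi_\pi(\Gamma_\tau)$ has variance at least $1/2$, and this matrix has the same law as its negative. Every symmetric $S$ satisfies $\dist(S,\mathbf S_+)^2+\dist(-S,\mathbf S_+)^2=\|S\|_F^2$. Hence $\mathbf E\varphi_\pi(\Gamma)^2\ge\ell m^2/4$. Part~\ref{f:gauss} of Proposition~\ref{prop:facts} now gives $\mathbf E\varphi_\pi(\Gamma)\ge0.4\,m\sqrt\ell$ and
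\[
\mathbf P\big(\varphi_\pi(\Gamma)\le0.2\,m\sqrt\ell\big)\le e^{-\ell m^2/100}=e^{-40m^2}.
\]

Give the triples the norm $\max\{\|H\|,\|U\|,\max_{a,b}|\vartheta_{ab}|\}$. They lie in the unit ball of a space of dimension $5m^2$. So they contain a $(1/300)$-net with at most $601^{5m^2}\le e^{32m^2}$ points. Moving $\pi$ by at most $1/300$ changes $\varphi_\pi(\Gamma)$ by at most
\[
\frac{2\sqrt2+2}{300}\|\Gamma\|_F\le\frac{\|\Gamma\|_F}{60}.
\]
With probability tending to one, we have $\|\Gamma\|_F\le3m\sqrt\ell$ and $\varphi_\pi(\Gamma)>0.2\,m\sqrt\ell$ at every point of the net. On this event, $\varphi_\pi(\Gamma)>0.15\,m\sqrt\ell$ for every $\pi$. Therefore, $\dist(\Gamma,\cB)\ge0.15\,m\sqrt{\ell/2}>m\sqrt\ell/10$. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

Let $Y$ and $Y'$ be independent standard Gaussian $t\times2m$ matrices, and put
\[
X:=Y(Y^TY)^{-1/2},\qquad\widehat Y:=(I-XX^T)Y',\qquad X':=\widehat Y(\widehat Y^T\widehat Y)^{-1/2}.
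\]
The columns of $[X\ X']$ are orthonormal and their law is $O(t)$-invariant, so the pair has the required distribution.

Let $O_\tau$ be the $t\times2m$ matrix whose rows $t_{\tau-1}+1,\dots,t_\tau$ form the isometric polar factor of the same rows of $Y$, and whose other rows are zero. The $O_\tau$ depend only on $Y$ and have disjoint supports. Hence $\Gamma_\tau:=O_\tau^TY'$ are independent standard Gaussian matrices.

Below, $O(\cdot)$ denotes a bound in operator norm with a universal constant, for $N$ sufficiently large. All estimates follow from the singular value bounds in Part~\ref{f:gauss} of Proposition~\ref{prop:facts}, and they hold together with probability tending to one. Because $2m\le t_{\tau-1}=t_\tau/N$ and $t_\tau\le t/N$,
\begin{gather*}
\sqrt t\,(Y^TY)^{-1/2}=I+O(N^{-1/2}),\qquad\sqrt t\,(\widehat Y^T\widehat Y)^{-1/2}=I+O(N^{-1/2}),\\
t_\tau^{-1/2}Q_\tau Y=O_\tau+O(N^{-1/2}).
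\end{gather*}
Thus $\sqrt{t/t_\tau}\,Q_\tau X=O_\tau+O(N^{-1/2})$. It follows that
\[
\sqrt{t/t_\tau}\,\|X^TQ_\tau X\|=\sqrt{t/t_\tau}\,\|Q_\tau X\|^2=O(\sqrt{t_\tau/t})=O(N^{-1/2}).
\]
Hence $B_\tau:=\sqrt{t/t_\tau}\,(I-XX^T)Q_\tau X-O_\tau$ is $O(N^{-1/2})$, and
\[
C_\tau=(\Gamma_\tau+B_\tau^TY')\,\sqrt t\,(\widehat Y^T\widehat Y)^{-1/2}.
\]
The matrix $B_\tau$ has $2m$ columns and is independent of $Y'$, so $\|B_\tau^TY'\|\le3\sqrt{2m}\,\|B_\tau\|$. Likewise, $\|\Gamma_\tau\|\le3\sqrt{2m}$. Therefore $C_\tau-\Gamma_\tau=O(\sqrt{m/N})$, and $\|C-\Gamma\|_F$ is at most a universal constant times $m\sqrt{\ell/N}$. A sufficiently large $N$ completes the proof. \qed

\end{document}
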